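# The Attainable Sensitivities of Traffic Equilibria, Aggregated to Origin–Destination Pairs

Claude

*Autonomous unpublished manuscript*

We determine which matrices can be the Jacobian of equilibrium origin–destination (OD) costs with respect to demands, when positive demands and OD costs are prescribed but the network is not. Link costs are separable, positive, and increasing, with elasticity below $p$, and zones carry no through traffic. Every such Jacobian is symmetric, and the corresponding matrix of elasticities has its eigenvalues in $[0,p)$. For two or more OD pairs, we establish that this is the only restriction on a nonsingular Jacobian if and only if two of the pairs satisfy a four-point inequality. That inequality holds, in particular, whenever two zones exchange traffic in both directions and intrazonal trips are excluded. For a single origin we find the additional restrictions, up to boundary cases. Under the four-point inequality, it follows that a marginal increase in one demand can lower the total travel cost, in some network, precisely when that pair's share of the total is below $(p/(p+2))^2$.

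## Introduction

Patriksson and Rockafellar (2003) carry the sensitivity analysis of traffic equilibria from the space of route flows to the aggregated space of link flows and demands. The aggregation can be taken one step further. If the link flows are eliminated too, all that remains of the network is the mapping $d\mapsto\pi(d)$ from the demands of the $K$ OD pairs to their equilibrium costs. The elastic demand problem then reads

$$g^{-1}(\rho,d)-\pi(d)\in N_{\Re^K_+}(d),\tag{1}$$

where $g(\rho,\cdot)$ is the demand function and $N$ denotes the normal cone. At a solution $d^*>0$ where $\pi$ is differentiable, the network enters the linearization of (1) only through the matrix $J=\nabla\pi(d^*)$.

Sensitivity analysis calculates $J$ from a network. Our interest is in the converse question. *Given the OD pairs, their demands $d^*$, and their costs $\pi^*$, which matrices $J$ come from some network?*

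For link costs of elasticity below $p$, an elementary argument will show that $J$ is symmetric and satisfies

$$0\preceq J\prec pW,\qquad W=\operatorname{diag}(\pi^*_k/d^*_k),\tag{2}$$

in the semidefinite order. Whether anything more can be said depends on $\pi^*$. Let $P_{oq}=\pi^*_{oq}$ if $(o,q)$ is an OD pair, and $P_{oq}=0$ otherwise. We say that two OD pairs $(o,q)$ and $(o',q')$ *cross* if $o\ne o'$, $q\ne q'$, and

$$P_{oq}+P_{o'q'}>P_{oq'}+P_{o'q}.\tag{3}$$

This is the condition under which the two streams can share a link without creating a shortest route for either exchanged pair. Our main result is that a single crossing, anywhere in the OD matrix, makes every nonsingular symmetric solution of (2) attainable. If there is no crossing, then $J^{-1}$ must in addition obey the sign rules of a resistor network.

Section 1 describes the model and proves (2). In §2 we construct networks whose linearized equilibrium conditions perform integer arithmetic. The characterizations follow in §3. Section 4 applies them to demand growth and tolls, compares them with earlier work, and gives an example. The cases that remain open are listed in §5.

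## 1. Aggregation and a Spectral Bound

Let $\mathscr O$ and $\mathscr D$ be disjoint finite sets of origins and destinations, together called *terminals*. Let $\mathscr C\subseteq\mathscr O\times\mathscr D$ be a set of $K$ OD pairs, with every terminal belonging to some pair. We fix $p\ge1$ and positive vectors $d^*,\pi^*\in\Re^K$.

A *network* is a finite directed graph containing the terminals, in which every OD pair is joined by a route. Parallel links are allowed, and every simple path may be used. No link enters an origin or leaves a destination, so a zone that both produces and attracts trips is represented by two nodes. Each link $a$ has a continuously differentiable, strictly increasing cost $t_a\colon\Re_+\to\Re_{++}$, with

$$v\,t_a'(v)<p\,t_a(v),\qquad v\ge0.\tag{4}$$

This covers nonconstant polynomials of degree at most $p$ with nonnegative coefficients and a positive constant term. It also covers the *BPR costs* $\alpha_a+\beta_av^p$ with $\alpha_a,\beta_a>0$, which are the only costs that our constructions use.

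Let $\Lambda$ be the link–route incidence matrix, $\Gamma$ the route–OD pair incidence matrix, and $T_a(v)=\int_0^vt_a$. The Wardrop equilibria are the solutions to

$$V(d)=\min\Big\{\sum_aT_a(v_a)\ \Big|\ v=\Lambda h,\ \Gamma^{\mathrm T}h=d,\ h\ge0\Big\}$$

(Beckmann et al. 1956). The equilibrium link flow is unique, $V$ is convex, and $\nabla V(d)=\pi(d)$ for $d>0$ (Hall 1978). We call a matrix $J$ *attainable* if, in some network, $\pi(d^*)=\pi^*$ and $\pi$ is differentiable at $d^*$ with Jacobian $J$.

**Theorem 1 (Spectral Bound).** *Every attainable matrix is symmetric and satisfies* (2). *In particular, the matrix of elasticities $(d^*_lJ_{kl}/\pi^*_k)$ has all its eigenvalues in $[0,p)$.*

**Proof.** As the Hessian of a convex function, $J$ is symmetric and positive semidefinite. Let $v$ be the equilibrium link flow at $d^*$, and let $v_a=\sum_kw_{ak}$ be any disaggregation of it into equilibrium commodity flows. Then $\sum_aw_{ak}t_a(v_a)=d^*_k\pi^*_k$.

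Put $D=\operatorname{diag}(d^*)$. Scaling commodity $k$ by $\theta_k>0$ and using the convexity of $T_a$, we obtain

$$V(D\theta)\le\sum_aT_a\Big(\sum_k\theta_kw_{ak}\Big)\le\sum_a\sum_k\frac{w_{ak}}{v_a}\,T_a(\theta_kv_a),$$

where the sums run over the links with $v_a>0$. Equality holds at $\theta=\mathbf 1$. Comparing the Hessians there, and applying (4), gives

$$DJD\preceq\operatorname{diag}\Big(\sum_aw_{ak}v_at_a'(v_a)\Big)\prec p\operatorname{diag}(d^*_k\pi^*_k)=pDWD.$$

Finally, the matrix of elasticities is similar to $W^{-1/2}JW^{-1/2}$. □

The proof does not use the absence of through traffic.

## 2. Networks with Prescribed Sensitivity

### 2.1. Skeletons

We design the linearized problem first and choose the cost functions afterwards. Consider a directed graph containing the terminals, with no links into origins or out of destinations. Some OD pairs may have no route. Give each link a *length* $\tau_a>0$ and a *conductance* $c_a>0$. A route of pair $k$ is *tight* if its length is $\pi_k^*$. We call this object a *skeleton* if the following hold.

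(S1) No route of any pair $k$ is shorter than $\pi^*_k$, and every link lies on a tight route.

(S2) For every $y\in\Re^K$, there is a vector $z$ that solves

$$\sum_{a\in r}z_a=y_k\qquad\text{for all }k\in\mathscr C\text{ and all tight routes }r\text{ of }k.\tag{5}$$

The *matrix* of the skeleton is the symmetric matrix $Q$ defined by

$$y^{\mathrm T}Qy=\min\Big\{\sum_ac_az_a^2\ \Big|\ z\text{ solves (5)}\Big\}.$$

The *union* of two skeletons is obtained by identifying their terminals. No route passes through a terminal, so the union is a skeleton and its matrix is the sum of the two matrices. Scaling all conductances scales $Q$. The matrices of skeletons therefore form a convex cone $\mathscr Q$.

We shall repeatedly use the fact that a convex set has the same interior as its closure (Rockafellar 1970, Theorem 6.3). This turns approximate constructions into exact ones.

**Lemma 2 (Realization).** *Suppose that a skeleton with matrix $Q$ admits a flow $h\ge0$ on its tight routes such that*

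$$\Gamma^{\mathrm T}h=d^*,\qquad(\Lambda h)_a<p\,c_a\tau_a\quad\text{for all links }a.\tag{6}$$

*Then $Q\succ0$, and $Q^{-1}$ is attained by BPR costs on the same graph. The equilibrium is strictly complementary, and $\pi$ is continuously differentiable around $d^*$.*

**Proof.** In this proof, $\Lambda$ and $\Gamma$ refer to the tight routes only. Every pair has a tight route, so $z=0$ solves (5) only for $y=0$. Hence $Q\succ0$.

Move $h$ slightly towards a demand-feasible flow that is positive on all tight routes. This gives $h^*>0$ satisfying (6), and $v^*=\Lambda h^*>0$ by (S1). Define

$$t_a(v)=\Big(\tau_a-\frac{v_a^*}{pc_a}\Big)+\frac{v^*_a}{pc_a}\Big(\frac v{v_a^*}\Big)^p.$$

By (6), these are BPR costs. They satisfy $t_a(v_a^*)=\tau_a$ and $t'_a(v_a^*)=1/c_a$.

Let $T_a^\star(z)=\sup_{v\ge0}\{zv-T_a(v)\}$. Near $\tau_a$ this function is smooth, with derivative $t_a^{-1}$, and its second derivative at $\tau_a$ is $c_a$. For $\pi$ near $\pi^*$, consider

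$$E(\pi)=\min\Big\{\sum_aT^\star_a(z_a)\ \Big|\ \Lambda^{\mathrm T}z=\Gamma\pi\Big\}.$$

By (S2) there is a matrix $Z$ with $\Lambda^{\mathrm T}Z=\Gamma$, so the feasible set is $Z\pi+\ker\Lambda^{\mathrm T}$. At $\pi^*$ the minimizer is $\tau$, because $v^*$ lies in the range of $\Lambda$. The implicit function theorem gives a smooth minimizer $z(\pi)$ nearby, and $\nabla^2E(\pi^*)=Q$.

By optimality, $v(\pi)=t^{-1}(z(\pi))$ lies in the range of $\Lambda$. Hence $v(\pi)=\Lambda h(\pi)$ for some $h(\pi)$ close to $h^*$, and in particular positive. Moreover,

$$\nabla E(\pi)=Z^{\mathrm T}v(\pi)=\Gamma^{\mathrm T}h(\pi).$$

At the flow $h(\pi)$, the tight routes of pair $k$ cost $\pi_k$, and its other routes remain more expensive by continuity. Thus $h(\pi)$ is an equilibrium for the demand $\nabla E(\pi)$, with OD costs $\pi$. The inverse function theorem completes the proof. □

### 2.2. Integer Arithmetic on Routes

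**Lemma 3 (Skeletons from One Crossing).** *Suppose that $k=(o,q)$ crosses some OD pair. Then every symmetric positive definite matrix is the matrix of a skeleton. The skeleton can be chosen so that*

(a) *every route has at most five links;*

(b) *an origin other than $o$, whose only OD pair has destination $q$, has no route to another destination.*

**Proof.** We show that for every nonzero $u\in\mathbb Z^K$, the matrix $uu^{\mathrm T}$ is a limit of matrices of skeletons satisfying (a) and (b). This suffices, because both properties are preserved by unions, and the matrices $uu^{\mathrm T}$ generate a dense subcone of the positive semidefinite cone.

*Ports and modules.* Fix a small $\varepsilon>0$. A *port* at an origin is a link of length $\varepsilon$ from that origin to a new node. A port at a destination is a link of length $\varepsilon$ from a new node to that destination. The new nodes are joined by modules of two kinds, and a port may serve any number of modules.

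A *simple module* for $m\in\mathscr C$ is one link, of length $\pi^*_m-2\varepsilon$. It leads from a port at the origin of $m$ to a port at its destination.

A *crossing module* is available for each pair $l=(o',q')$ that crosses $k$. By (3), the interval $(P_{oq'}-\pi_l^*,\ \pi_k^*-P_{o'q})$ is nonempty, and it is contained in $(-\pi^*_l,\pi^*_k)$. We can therefore choose $\alpha\in(0,\pi_k^*)$ and $\beta\in(0,\pi_l^*)$ with $\alpha-\beta$ in this interval, that is, with

$$\alpha+\pi^*_l-\beta>P_{oq'},\qquad\beta+\pi^*_k-\alpha>P_{o'q}.\tag{7}$$

The module consists of a *bridge* of length $\varepsilon$ and four further links. Two of them, of lengths $\alpha-\varepsilon$ and $\beta-\varepsilon$, lead to the tail of the bridge from ports at $o$ and $o'$. The other two, of lengths $\pi^*_k-\alpha-2\varepsilon$ and $\pi^*_l-\beta-2\varepsilon$, lead from its head to ports at $q$ and $q'$.

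Every route consists of a port, a passage through one module, and another port. A simple module thus carries one route, which is tight. A crossing module carries one tight route for $k$ and one for $l$. Its two remaining routes have the lengths on the left of (7), so each of them either joins no OD pair or is strictly too long. Properties (a) and (b) follow, as does (S1) once unused ports are deleted.

*Programs.* Begin with one *zero port* at each terminal. Add modules one at a time, each with exactly one new port, its other ports being already present. Call the new ports and the bridges *soft*, and all other links *hard*.

Given $y$ and the values of $z$ on the hard links, system (5) has a unique solution. Indeed, a simple module determines the value on its new port. In a crossing module, the tight route that avoids the new port determines the value on the bridge, and the other tight route then determines the value on the new port. So (S2) holds.

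Set $z=0$ on the hard links. The value on a port is then a linear function of $y$. We write it as $f^{\mathrm T}y$ at a destination and as $-f^{\mathrm T}y$ at an origin, and call $f$ the *label* of the port. Zero ports have label $0$. In terms of the unit vectors $e_m$, a simple module for $m=(i,j)$ and a crossing module impose, respectively,

$$f_j-f_i=e_m,\qquad f_q-f_o-e_k=f_{q'}-f_{o'}-e_l.\tag{8}$$

*Every integer label occurs.* For a terminal $i$, let $G_i\subseteq\mathbb Z^K$ be the set of labels that can be produced at $i$. It contains $0$. Programs can be run one after another, so previously produced labels can be used together. The first relation in (8) gives

$$G_j=G_i+e_m\qquad\text{for every }m=(i,j)\in\mathscr C.\tag{9}$$

Let $l=(o',q')$ cross $k$. By (9), the second relation in (8) has the form $b_1-b_2=b'_1-b'_2$, with $b_1,b_2\in G_q$ and $b'_1,b'_2\in G_{q'}$. Any three of these vectors may be chosen freely, and they produce the fourth. Hence

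$$G_q+G_{q'}-G_{q'}\subseteq G_q,\qquad G_{q'}+G_q-G_q\subseteq G_{q'}.$$

Since both sets contain $0$, they coincide and form a subgroup $G=G_q$ of $\mathbb Z^K$.

Suppose that $G_i=G$ at one end $i$ of a pair $m$. By (9), the set at the other end is a coset $G\pm e_m$ that contains $0$. So $e_m\in G$, and that set equals $G$ as well. This observation applies to $k$, hence to every pair that shares a terminal with $k$. It also applies to every pair that crosses $k$.

Any remaining pair $m=(i,j)$ satisfies $P_{oj}+P_{iq}\ge\pi_k^*+\pi^*_m>0$. Then $(o,j)$ or $(i,q)$ is an OD pair, so $G_j=G$ or $G_i=G$, and the observation applies to $m$ too. We conclude that $G=\mathbb Z^K$.

*Conductances.* Take a program that produces a port with label $u$. Give that port conductance $1$, the other soft links conductance $\eta$, and the hard links conductance $1/\eta$. Denote the resulting matrix by $Q_\eta$, and fix $y$.

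Setting $z=0$ on the hard links shows that $y^{\mathrm T}Q_\eta y\le(u^{\mathrm T}y)^2+O(\eta)$. The minimizing $z$ is therefore $O(\sqrt\eta)$ on the hard links. Its value on the chosen port is then $\pm u^{\mathrm T}y+O(\sqrt\eta)$. Hence $y^{\mathrm T}Q_\eta y\to(u^{\mathrm T}y)^2$ as $\eta\downarrow0$. □

## 3. The Attainable Matrices

### 3.1. OD Matrices with a Crossing

**Theorem 4 (Characterization).** *Suppose that two OD pairs cross. A nonsingular matrix $J$ is then attainable if and only if it is symmetric and $0\prec J\prec pW$. Each such matrix is attained in an acyclic network with BPR costs and at most five links per route, at a strictly complementary equilibrium around which $\pi$ is continuously differentiable.*

**Proof.** Necessity is Theorem 1. Conversely, $J^{-1}\succ(pW)^{-1}$, so for some $\delta>0$ the matrix

$$Q_1=J^{-1}-(1+\delta)(pW)^{-1}$$

is positive definite. Take the skeleton with matrix $Q_1$ from Lemma 3. For each pair $k$, add a direct link of length $\pi^*_k$ and conductance $(1+\delta)d^*_k/(p\pi^*_k)$. The union has matrix $J^{-1}$. Sending all demand along the direct links satisfies (6), so Lemma 2 applies. □

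Crossings are the rule in zone systems. If $\mathscr C$ contains two origins and two destinations in all four combinations, there is a crossing unless the two sides of (3) are equal. If there are no intrazonal trips, the two directions of travel between two zones always cross. For full OD matrices, through traffic may also be admitted.

**Corollary 5 (Full OD Matrices).** *Let $\mathscr C$ consist of all ordered pairs of distinct zones, of which there are at least two. A nonsingular matrix is attainable if and only if it is symmetric and satisfies* (2). *If $\pi^*_{ij}<\pi^*_{im}+\pi^*_{mj}$ for all distinct zones $i,j,m$, the same equivalence holds for networks in which each zone is a single node open to through traffic.*

**Proof.** The pairs $(i,j)$ and $(j,i)$ cross, which gives the first claim. For the second, necessity follows from the remark after Theorem 1. For sufficiency, identify the two nodes of each zone in the network of Theorem 4. Every new route passes through an intermediate zone. By the strict triangle inequalities, it is not a shortest route for demands near $d^*$. □

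### 3.2. OD Matrices without a Crossing

For a vector $\varphi$ indexed by the terminals, define $B\varphi\in\Re^K$ by $(B\varphi)_{oq}=\varphi_q-\varphi_o$.

**Theorem 6 (Sign Restrictions).** *Suppose that no two OD pairs cross. For every nonsingular attainable $J$, the off-diagonal entries of $B^{\mathrm T}J^{-1}B$ are nonpositive. If $K\ge2$, some symmetric $J$ with $0\prec J\prec pW$ is therefore not attainable.*

**Proof.** We first find a vector $\varphi^*$ such that

$$B\varphi^*=\pi^*,\qquad\varphi^*_q\le\varphi^*_o\quad\text{for }(o,q)\in(\mathscr O\times\mathscr D)\setminus\mathscr C.\tag{10}$$

Let $(o_0,q_0)$ be a pair of largest cost. If $(o,q)\in\mathscr C$ with $o\neq o_0$ and $q\ne q_0$, the absence of crossings gives

$$P_{o_0q}+P_{oq_0}\ge P_{o_0q_0}+P_{oq}.\tag{11}$$

By maximality, both terms on the left are positive. Thus $o_0$ is paired with every destination, and $q_0$ with every origin. Put $\varphi^*_q=P_{o_0q}$ and $\varphi^*_o=P_{o_0q_0}-P_{oq_0}$. Then $\varphi_q^*-\varphi_o^*=P_{oq}$ if $o=o_0$ or $q=q_0$. Otherwise $(o_0,q)$ and $(o,q_0)$ do not cross, so $\varphi^*_q-\varphi^*_o\le P_{oq}$, with equality on $\mathscr C$ by (11). This proves (10).

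Take a network that attains $J$, and delete the nodes that no origin can reach. Set $V=+\infty$ outside $\Re_+^K$, and let $V^\star$ be its conjugate. The convex functions

$$y\mapsto s^{-2}\big[V(d^*+sy)-V(d^*)-s\,\pi^{*\mathrm T}y\big]$$

converge locally uniformly to $\frac12y^{\mathrm T}Jy$ as $s\downarrow0$. Their conjugates are the corresponding quotients of $V^\star$ at $\pi^*$, and these converge to $\frac12y^{\mathrm T}J^{-1}y$ (Rockafellar and Wets 1998, Theorems 7.17 and 11.34). Hence $V^\star$ is finite near $\pi^*$ and has a second-order expansion there with Hessian $J^{-1}$.

By Fenchel duality,

$$V^\star(\pi)=\min\Big\{\sum_aT_a^\star(z_a)\ \Big|\ z\ge t(0),\ \Lambda^{\mathrm T}z\ge\Gamma\pi\Big\},\tag{12}$$

where $T^\star_a(z)=\sup_{v\ge0}\{zv-T_a(v)\}$ is convex, nondecreasing, and zero for $z\le t_a(0)$. We claim that for $\varphi$ near $\varphi^*$,

$$V^\star(B\varphi)=\min\Big\{\sum_{a=(i,j)}T^\star_a(\psi_j-\psi_i)\ \Big|\ \psi=\varphi\text{ on the terminals}\Big\},\tag{13}$$

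where $\psi$ is indexed by all nodes.

Given $\psi$, the vector $z_a=\max\{t_a(0),\psi_j-\psi_i\}$ is feasible in (12) and has the same objective value. Conversely, let $z$ be feasible in (12) for $\pi=B\varphi$. Every path from an origin $o$ to a destination $q$ has $z$-length at least $\varphi_q-\varphi_o$. For $(o,q)\in\mathscr C$ this is feasibility, and for the other pairs it follows from (10) and $z\ge t(0)>0$. Put $\psi=\varphi$ on the terminals, and $\psi_i=\min_o\{\varphi_o+\operatorname{dist}_z(o,i)\}$ elsewhere. Then $\psi_j-\psi_i\le z_a$ on every link, which proves (13).

A convex function of a difference $\psi_j-\psi_i$ is submodular in $\psi$. Taking the componentwise maximum and minimum of two minimizers in (13) shows that $F(\varphi)=V^\star(B\varphi)$ is submodular near $\varphi^*$. For distinct terminals $i,j$ and small $s>0$, we thus have

$$F(\varphi^*+se_i+se_j)+F(\varphi^*)\le F(\varphi^*+se_i)+F(\varphi^*+se_j).$$

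The second-order expansion now gives $(B^{\mathrm T}J^{-1}B)_{ij}\le0$.

If $K\ge2$, there are two distinct origins or two distinct destinations $i,j$. The vectors $Be_i$ and $Be_j$ have disjoint supports and the same sign. So the sign condition fails for $J^{-1}=(pW)^{-1}+I+\mathbf 1\mathbf 1^{\mathrm T}$, although $0\prec J\prec pW$. □

### 3.3. A Single Origin

With one origin, the restrictions of Theorems 1 and 6 are together complete, up to boundary cases. By reversing all links, the same holds with one destination.

**Theorem 7 (Single Origin).** *Suppose that there is one origin. Let $J$ be nonsingular, and put $S=J^{-1}$. If $J$ is attainable, then it is symmetric, $0\prec J\prec pW$, and*

$$S_{kl}\le0\quad(k\ne l),\qquad S\mathbf 1\ge0.\tag{14}$$

*Conversely, if $J$ is symmetric, $0\prec J\prec pW$, and all inequalities in* (14) *are strict, then $J$ is attained with BPR costs.*

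**Proof.** Here $B=(-\mathbf 1,I)$, so necessity follows from Theorems 1 and 6.

For the converse, number the origin $0$ and the destinations $1,\dots,K$, and put $y_0=0$. The symmetric matrices that satisfy (14) strictly form an open convex cone $\mathscr E$. Their quadratic forms are the sums $\sum_{0\le i<j\le K}s_{ij}(y_i-y_j)^2$ with all weights $s_{ij}=s_{ji}$ positive.

*Path skeletons.* Take distinct indices $0=i_0,i_1,\dots,i_m=k$. Take also lengths $\tau_1,\dots,\tau_m>0$ with sum $\pi_k^*$, and conductances $c_1,\dots,c_m>0$. With these data, form a *main route* $0,x_1,\dots,x_{m-1},k$ through new nodes $x_n$.

For each $0<n<m$, add a node $x_n'$ with three links. The link $(0,x'_n)$ has a small length $\varepsilon$ and conductance $\eta$. The links $(x'_n,x_n)$ and $(x'_n,i_n)$ have conductance $1/\eta$ and lengths $\tau_1+\dots+\tau_n-\varepsilon$ and $\pi^*_{i_n}-\varepsilon$, respectively.

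All routes are tight. The solutions of (5) are precisely the differences of node potentials that equal $y$ on the terminals, so this is a skeleton. As $\eta\downarrow0$, the minimizing potential at $x_n$ tends to $y_{i_n}$. The quadratic form of the skeleton therefore tends to

$$\sum_{n=1}^mc_n(y_{i_n}-y_{i_{n-1}})^2.\tag{15}$$

With $m=1$, and with $m=2$ and $c_1\downarrow0$, we obtain every form $(y_i-y_j)^2$ in the closure of $\mathscr Q$. Hence $\mathscr E\subseteq\mathscr Q$.

*Carrying the demand.* Put $\delta_k=d_k^*/(p\pi^*_k)$. Choose $\lambda\in(0,1)$ such that $S_1=\lambda S$ satisfies $S_1\succ\operatorname{diag}(\delta_k)$, and let $s_{ij}$ be the weights of $S_1$. The matrix $M=S_1-\operatorname{diag}(\delta_k)$ is positive definite with nonpositive off-diagonal entries. Its inverse is therefore nonnegative (Berman and Plemmons 1994, Chapter 6). So $\xi=M^{-1}\mathbf 1$ is positive, and

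$$(S_1\xi)_k>\delta_k\xi_k,\qquad k=1,\dots,K.\tag{16}$$

Put $\xi_0=0$. Whenever $\xi_j>\xi_i$, send a current $s_{ij}(\xi_j-\xi_i)$ from $i$ to $j$. This flow is acyclic, and its net inflow at $k$ is $(S_1\xi)_k>0$. It thus decomposes into paths $R$ from $0$, with amounts $I_R>0$, where the amounts on the paths ending at $k$ add up to $(S_1\xi)_k$.

For each path $R$, ending at $k$ say, build a path skeleton on its sequence of indices. Give the step $(i,j)$ the length $\tau$ and conductance $c$ below, and put the flow $h_R$ on the main route:

$$\tau=\pi_k^*\,\frac{\xi_j-\xi_i}{\xi_k},\qquad c=\frac{I_R}{\xi_j-\xi_i},\qquad h_R=\frac{d^*_kI_R}{(S_1\xi)_k}.$$

These flows meet the demand $d^*$. By (16), $h_R<d_k^*I_R/(\delta_k\xi_k)=pc\tau$, so (6) holds in the union of the path skeletons.

Let $Q_\eta$ be the matrix of this union. By (15), its quadratic form tends to $\sum s_{ij}(y_i-y_j)^2$, summed over those $i<j$ with $\xi_i\ne\xi_j$. The weights of $S$ are $s_{ij}/\lambda>s_{ij}$, so $S-Q_\eta\in\mathscr E\subseteq\mathscr Q$ for small $\eta$. Adjoin a skeleton with matrix $S-Q_\eta$, carrying no flow, and apply Lemma 2. □

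## 4. Consequences for Sensitivity Analysis

### 4.1. Demand Growth and Total Cost

Define

$$\sigma_k=\frac{\pi_k^*d^*_k}{\pi^{*\mathrm T}d^*},\qquad\gamma_k=\frac{(Jd^*)_k}{\pi^*_k}.$$

Thus $\sigma_k$ is the share of pair $k$ in the total travel cost, and $\gamma_k$ is the elasticity of its cost when all demands grow in proportion.

**Corollary 8 (Growth Elasticities).** *For every attainable $J$,*

$$\sum_k\sigma_k\Big(\gamma_k-\frac p2\Big)^2\le\frac{p^2}4.\tag{17}$$

*Further, the total cost $\pi(d)^{\mathrm T}d$ can have a negative derivative with respect to $d_k$ at $d^*$ only if*

$$\sigma_k<\Big(\frac p{p+2}\Big)^2.\tag{18}$$

*If two OD pairs cross, both statements are sharp. Every $\gamma$ that satisfies* (17) *strictly occurs in some network, and for every $k$ that satisfies* (18) *the derivative is negative in some network.*

**Proof.** Write $W^{-1/2}JW^{-1/2}=\frac p2(I+H)$ and $b=W^{1/2}d^*$. Then $b_k^2=\pi_k^*d_k^*$ and $\frac p2(Hb)_k=b_k(\gamma_k-\frac p2)$. Theorem 1 gives $\|H\|\le1$, and hence (17).

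If there is a crossing, Theorem 4 allows every symmetric $H$ with $\|H\|<1$. Multiples of reflections then make $Hb$ range over the open ball of radius $\|b\|$.

By the symmetry of $J$, the derivative of the total cost with respect to $d_k$ is $\pi^*_k(1+\gamma_k)$. If $\gamma_k<-1$, then (17) implies (18). Conversely, under (18), take $\gamma_k$ slightly below $-1$ and $\gamma_l=p/2$ for $l\neq k$. □

The threshold in (18) is $1/9$ for affine costs and $4/9$ for the customary BPR exponent $p=4$.

### 4.2. Tolls

Consider first charges $\rho$ levied by OD pair in (1). Suppose that the inverse demand function is smooth, with Jacobian $-A$ at $d^*$, where $A$ is symmetric and positive definite. In the networks of Theorem 4, the implicit function theorem gives $\nabla_\rho d=-(J+A)^{-1}$. When there is a crossing, every symmetric matrix strictly between $(A+pW)^{-1}$ and $A^{-1}$ is therefore the negative of such a demand response.

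For tolls on individual links there is no bound at all.

**Corollary 9 (Link Tolls).** *Suppose that two OD pairs cross, and let $C$ be any symmetric positive definite $n\times n$ matrix. There is a network with BPR costs, $\pi(d^*)=\pi^*$, and $n$ distinguished links with the following property. At the fixed demand $d^*$, the flows $x$ on these links are differentiable at $\rho=0$ in the tolls $\rho$ charged on them, and $\nabla_\rho x=-C$.*

**Proof.** Let $k=(o,q)$ belong to a crossing. Add origins $o_1,\dots,o_n$ and OD pairs $(o_i,q)$, each with cost $\pi^*_k/2$ and demand $\delta$, and reduce $d_k^*$ by $n\delta$. The crossing is unaffected.

Choose $\kappa>0$ so that $\kappa I\prec pW$ and $C_1=C^{-1}-\kappa(I+\mathbf 1\mathbf 1^{\mathrm T})\succ0$. For small $\delta$, the block-diagonal matrix $\operatorname{diag}(\kappa I,C_1)$ satisfies the conditions of Theorem 4 for the enlarged system. Let $\pi^+$ be the OD cost mapping of the resulting network. By Lemma 3(b), the only destination reachable from $o_i$ is $q$.

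Now make each $o_i$ an ordinary node, and add a tolled link $(o,o_i)$. Give it a BPR cost $t_i$ with $t_i(\delta)=\pi_k^*/2$ and $t_i'(\delta)=\kappa$, which is possible for small $\delta$. Only pair $k$ gains new routes. Near $x=\delta\mathbf 1$, the equilibrium conditions are

$$t_i(x_i)+\rho_i+\pi^+_{o_iq}-\pi^+_k=0,\qquad i=1,\dots,n.$$

Here $\pi^+$ is evaluated at the demands $x_i$ for $(o_i,q)$, $d^*_k-\mathbf 1^{\mathrm T}x$ for $k$, and $d^*_m$ for the other pairs $m$. The system holds at $(x,\rho)=(\delta\mathbf 1,0)$, where its Jacobian in $x$ is $\kappa I+C_1+\kappa\mathbf 1\mathbf 1^{\mathrm T}=C^{-1}$. The implicit function theorem gives the result. □

### 4.3. Related Results

The existence and calculation of derivatives in a given network are treated by Patriksson and Rockafellar (2003), Patriksson (2004), and Josefsson and Patriksson (2007). In the networks of Lemma 2, the critical cone described in Theorem 7 of the first of these papers is a subspace. The minimization that defines $Q$ is dual to the linearized equilibrium problem on that subspace.

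Among restrictions that hold in all networks, the lower bound in (2) expresses the known monotonicity of $\pi$ (Hall 1978, Dafermos and Nagurney 1984). Fisk (1979) showed by example that more demand can lower both another pair's cost and the total cost. Cominetti et al. (2024) give structural conditions under which equilibria are monotone in the demands. Corollary 8 identifies the cost shares at which Fisk's second effect can occur.

For polynomial costs of degree $p$ and one OD pair, Englert et al. (2010) prove that scaling the demand by $1+\varepsilon$ raises the cost by at most the factor $(1+\varepsilon)^p$. They also show that no such bound holds for an individual pair when there are several. Takalloo and Kwon (2020) bound the growth of the total cost for several pairs. To first order, their result is $0\le d^{*\mathrm T}Jd^*\le p\,\pi^{*\mathrm T}d^*$, which is the weak form of (2) in the single direction $d^*$. Theorem 1 covers all directions. When there is a crossing, (17) gives the sharp bounds $\frac p2(1\pm\sigma_k^{-1/2})$ for an individual pair. We are not aware of earlier converses such as Theorems 4 and 7, or of an earlier use of condition (3) for this purpose.

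Two of our tools have clear precedents. The idea that two commodities can encode linear equations is due to Itai (1978), and Kyng and Zhang (2017) use it for two-commodity Laplacian systems. Lemma 3 applies this idea under different constraints: there are no capacities, all terminals and OD costs are prescribed, and travellers may take any route. The electrical and submodular structure of single-commodity flows, which underlies the necessity of (14), is classical; see Granot and Veinott (1985) and Klimm and Warode (2022).

### 4.4. An Illustrative Example

Let $\mathscr C$ consist of $k=(o,q)$ and $l=(o',q')$, with four distinct terminals. These pairs cross for every $\pi^*$. We follow the proof of Lemma 3 for $u=(1,1)$.

A simple module from the zero port at $o$ creates a port at $q$ with value $y_k$. Another, ending in the zero port at $q$, creates a port at $o$ with value $y_k$. Join these two new ports by a crossing module, which pair $l$ enters from the zero port at $o'$. The bridge then has the value $-y_k$, and the new port at $q'$ has the value $y_k+y_l$.

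The result is the network of Braess (1968) for pair $k$, with its bridge shared by pair $l$. Give the last port conductance $1$ and the three other soft links conductance $\eta$, and let the hard conductances tend to infinity. In the limit,

$$y^{\mathrm T}Qy=(y_k+y_l)^2+3\eta\,y_k^2,\qquad Q^{-1}=\frac1{3\eta}\begin{pmatrix}1&-1\\-1&1+3\eta\end{pmatrix}.$$

Additional demand in either pair thus lowers the cost of the other. By Theorem 7, this cannot occur with a nonsingular Jacobian if the two pairs are the only ones and share their origin, since $S^{-1}$ is then nonnegative.

## 5. Final Remarks

When two OD pairs cross, the closure of the set of attainable matrices is $\{J=J^{\mathrm T}\mid0\preceq J\preceq pW\}$. Any continuous first-order estimate that is to hold in all networks with the given demands and OD costs must therefore follow from this matrix inequality.

Several cases are not settled here. We have not determined which singular matrices are attained exactly, nor which boundary cases of (14) are. When there are several origins and several destinations but no crossing, the costs have the special form (10), and Theorems 1 and 6 give necessary conditions only. Finally, our networks need not be planar, and we give no bound on their size. It would be interesting to know which further restrictions planarity imposes on the sensitivity of a full OD matrix.

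## References

Beckmann, M., C. B. McGuire, C. B. Winsten. 1956. *Studies in the Economics of Transportation*. Yale University Press, New Haven, CT.

Berman, A., R. J. Plemmons. 1994. *Nonnegative Matrices in the Mathematical Sciences*. SIAM, Philadelphia, PA.

Braess, D. 1968. Über ein Paradoxon aus der Verkehrsplanung. *Unternehmensforschung* **12** 258–268.

Cominetti, R., V. Dose, M. Scarsini. 2024. Monotonicity of equilibria in nonatomic congestion games. arXiv:2308.00434.

Dafermos, S., A. Nagurney. 1984. Sensitivity analysis for the asymmetric network equilibrium problem. *Math. Programming* **28** 174–184.

Englert, M., T. Franke, L. Olbrich. 2010. Sensitivity of Wardrop equilibria. *Theory Comput. Systems* **47** 3–14.

Fisk, C. 1979. More paradoxes in the equilibrium assignment problem. *Transportation Res.* **13B** 305–309.

Granot, F., A. F. Veinott, Jr. 1985. Substitutes, complements and ripples in network flows. *Math. Oper. Res.* **10** 471–497.

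Hall, M. A. 1978. Properties of the equilibrium state in transportation networks. *Transportation Sci.* **12** 208–216.

Itai, A. 1978. Two-commodity flow. *J. ACM* **25** 596–611.

Josefsson, M., M. Patriksson. 2007. Sensitivity analysis of separable traffic equilibrium equilibria with application to bilevel optimization in network design. *Transportation Res.* **41B** 4–31.

Klimm, M., P. Warode. 2022. Parametric computation of minimum-cost flows with piecewise quadratic costs. *Math. Oper. Res.* **47** 812–846.

Kyng, R., P. Zhang. 2017. Hardness results for structured linear systems. *Proc. 58th IEEE Sympos. Foundations of Computer Science*, 684–695.

Patriksson, M. 2004. Sensitivity analysis of traffic equilibria. *Transportation Sci.* **38** 258–281.

——, R. T. Rockafellar. 2003. Sensitivity analysis of aggregated variational inequality problems, with application to traffic equilibria. *Transportation Sci.* **37** 56–68.

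Rockafellar, R. T. 1970. *Convex Analysis*. Princeton University Press, Princeton, NJ.

——, R. J.-B. Wets. 1998. *Variational Analysis*. Springer-Verlag, Berlin, Germany.

Takalloo, M., C. Kwon. 2020. Sensitivity of Wardrop equilibria: Revisited. arXiv:2002.05510.
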